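# A Welch Bound for Every Depth: Optimal Weights for Support-Gated LISTA and the Price of Tying Them

Claude

*Autonomous unpublished manuscript*

## Highlights

We determine how much learned weights can help LISTA when its hidden units switch on exactly at the true support. We call such networks *support-gated*. Measurements are noiseless, the dictionary is $N\times M$, and each coefficient is nonzero independently with probability $p<\delta=N/M<1$. Put

$$\rho=\frac{p(1-\delta)}{\delta(1-p)} .$$

- For **every dictionary**, every width and all weights, $K$ gated layers leave a normalized mean squared error of at least $(1-\delta)\rho^K/(e(K+1))$.
- On sufficiently incoherent dictionaries, the best gated network is matched by **one analytic matrix and no trained parameters**. For large Gaussian dictionaries with $p,\delta,K$ fixed, the match is within a factor $1+o(1)$.
- Tying is costly for **exact** recovery, and this result uses no gating oracle. Take a large Gaussian dictionary with fixed $\delta\le1/5$, and signals with at most $s\ge3$ nonzeros ($s$ fixed) of comparable size. Untied hard-thresholding networks need **$O(1)$** layers. Every tied network without false positives needs at least **$3M/5$**.

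## 1. Introduction to Learned Weights in LISTA

**Problem:** Given $D\in\mathbb R^{N\times M}$ and $b=Dx^*$, estimate the sparse vector $x^*$.

**LISTA-CP:** Gregor and LeCun [1] turned iterative thresholding into a trainable network. Chen et al. [2] reduced it to

$$x^k=\eta_{\theta_k}\big(x^{k-1}+W_k^T(b-Dx^{k-1})\big),\qquad x^0=0,\quad k=1,\dots,K. \tag{LISTA-CP}$$

Here $\eta_\theta$ is soft thresholding, hard thresholding, or the support selection of [2], which exempts the largest entries from shrinkage.

**TiLISTA and ALISTA:** Liu, Chen, Wang and Yin [3] tied the weights, $W_k=\gamma_kW$. They either learn $W$ (TiLISTA) or compute it by coherence minimization (ALISTA). They proved linear convergence, together with a lower bound that is also linear. The lower bound assumes no false positives and a bound on the singular values of the layer maps.

**Issues:** The two bounds in [3] have different exponents, and the exponent in the lower bound grows with the sparsity. They leave room for learned weights to be far faster than analytic ones. What is the best rate? Do untied weights, wider layers or a better dictionary improve it?

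**Related work:** Xin et al. [4] argued for layer-dependent weights on coherent dictionaries. HyperLISTA [5] converges superlinearly with parameters chosen for each signal. On Gaussian designs, message passing is optimal among first-order methods [6], and unrolled networks can learn it [7]. Optimal polynomial iterations for random matrix spectra are derived in [8, 9], and Chebyshev steps are used for unrolling in [10]. Those optimality results restrict the matrices an iteration may apply. Our lower bounds allow arbitrary matrices, which may depend on $D$ in any way.

The Welch bound [11] limits the coherence of every dictionary. Haikin, Zamir and Gavish extended it to the moments of order at most four of a random subdictionary [12]. They conjectured that the MANOVA spectrum, which arises from random tight frames, is extremal more generally [12, 13].

## 2. Our Contributions

- We prove a lower bound for gated networks that holds at every depth and for every dictionary. Its exponential rate $\rho$ is sharp (Theorem 3).
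- On incoherent dictionaries we find the optimal error of gated networks, including its leading constant, and attain it in closed form (Theorems 1 and 2).
- We deduce that random subdictionaries of any matrix are asymptotically no better conditioned than the MANOVA law allows (Corollary 2).
- We transfer the bounds to hard-thresholding networks that keep the correct support (Theorem 4).
- We separate tied from untied weights for exact recovery without false positives (Theorem 5).

**Scope:** Theorems 1–4 do not cover networks whose activation patterns differ from the true support. We do not know the optimal rate for those networks. Proofs are in the appendices.

## 3. From ALISTA to the Best Possible Weights

**Signals:** Let $x_j^*=y_jg_j$. The $y_j$ are i.i.d. Bernoulli($p$), and the $g_j$ are i.i.d. with mean 0 and variance 1, independent of $y$. Write $S=\{j:y_j=1\}$, $Y=\operatorname{diag}(y)$ and $q=1-p$. Throughout, $0<p<\delta<1$. The *risk* of an estimate $\hat x$ is

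$$R=\mathbb E\|\hat x-x^*\|_2^2/(pM).$$

**Gated networks:** A gated network has $K\ge1$ hidden layers of arbitrary widths.

- Each hidden unit has a label $j\in[M]$.
- Its input is any linear function of $b$ and of the outputs of earlier layers.
- Its output is $y_j$ times its input.

The estimate $\hat x$ is any linear function of $b$ and of all hidden outputs.

A hard threshold acts in this way whenever it selects the correct support. The class contains the gated forms of LISTA, LISTA-CP, TiLISTA and ALISTA, with or without momentum.

By induction on the layers, $\hat x=L(y)b$, where the entries of $L$ are multilinear polynomials of degree at most $K$. Hence

$$R=\frac{\mathbb E\|Z(y)Y\|_F^2}{pM},\qquad Z(y)=I-L(y)D. \tag{1}$$

The lower bounds use only (1) and the degree bound.

**Closed-form weights:** Suppose $D$ has rank $N$. Let $W=(DD^T)^{-1}D$, so that $P=W^TD$ is the orthogonal projection onto the row space of $D$. Up to a scalar, $W$ minimizes $\|W^TD\|_F$ subject to $\operatorname{tr}(W^TD)=M$. For a unit-norm tight frame it is proportional to the Frobenius weight matrix used in [3]. Set

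$$\alpha=\sqrt{p(1-\delta)},\qquad \beta=\sqrt{q\delta},\qquad \lambda_k=\alpha^2+\beta^2+2\alpha\beta\cos\frac{k\pi}{K+1}.$$

Then $\rho=\alpha^2/\beta^2$. The closed-form network starts from $x^0=0$ and is

$$x^k=Y\big(x^{k-1}+\lambda_k^{-1}W^T(b-Dx^{k-1})\big),\qquad \hat x=x^K+W^T(b-Dx^K). \tag{CF}$$

**Incoherence:** Define

$$\nu_K=\max_{1\le|A|\le K}\|P_{AA}-\delta I\|,\qquad \epsilon=\frac{16^K\nu_K}{(1-\delta)^{K+1}\sqrt{p\delta}},\qquad R_K^*=\frac{1-\delta}{\sum_{k=0}^K\rho^{-k}}.$$

For a unit-norm tight frame with mutual coherence $\mu$, we have $\nu_K\le\delta(K-1)\mu$.

**Theorem 1 (Upper bound for closed-form weights)** *If $D$ has rank $N$ and $\epsilon\le1$, then (CF) has risk $R\le(1+\epsilon)^2R_K^*$.*

**Theorem 2 (Lower bound on the same dictionary)** *Let $D$ have rank $N$, and suppose $\delta_+=\delta+\nu_K<1$. Put $\rho_+=p(1-\delta_+)/(q\delta_+)$. Every gated network with $K$ layers has*

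$$R\ge\frac{1-\delta}{\sum_{k=0}^K\rho_+^{-k}}.$$

*In particular, $R\ge(1-\epsilon)R_K^*$ whenever $\epsilon\le1$.*

**Theorem 3 (Lower bound on every dictionary)** *For every $D\in\mathbb R^{N\times M}$, every gated network with $K$ layers has*

$$R\ge\frac{(1-\delta)\,\rho^K}{e\,(K+1)} .$$

Theorems 1 and 2 show that, when $\epsilon$ is small, training, untying and widening together gain only a factor $1+O(\epsilon)$. Since $R_K^*\le(1-\delta)\rho^K$, Theorem 3 shows that changing the dictionary as well gains at most a further factor $e(K+1)$. In the standard experimental setting $\delta=0.5$, $p=0.1$ [5], the optimal rate is $\rho=1/9$, or 9.54 dB per layer.

The value $R_K^*$ agrees with the state evolution of orthogonal AMP [14] supplied with the true support. What is new is that no choice of weights improves on it.

**Corollary 1 (Gaussian dictionaries)** *Let $D$ have i.i.d. centered Gaussian entries. Fix $K$, keep $\delta$ bounded away from 1, and let $pM/\log M\to\infty$. With probability tending to 1, the least risk of a gated network with $K$ layers is $(1+o(1))R_K^*$, and (CF) attains it up to a factor $1+o(1)$.*

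**Comparison of gated networks ($\epsilon\le1$):**

| | Any width, any weights | (CF) |
|---|---|---|
| Trained parameters | unlimited | $0$ |
| Risk | $\ge(1-\epsilon)R_K^*$ | $\le(1+\epsilon)^2R_K^*$ |

Theorem 3 also has a consequence that does not mention networks.

**Corollary 2 (Conditioning of random subdictionaries)** *Fix $0<p<\delta<1$ and $0<\ell<u$. Consider any sequence of $N\times M$ matrices with $M\to\infty$ and $N/M\to\delta$. Suppose that all eigenvalues of $D_S^TD_S$ lie in $[\ell,u]$ with probability tending to 1. Then*

$$\frac u\ell\ge\Big(\frac{1+\sqrt\rho}{1-\sqrt\rho}\Big)^2 .$$

The right side is the ratio of the MANOVA edges $(\beta\pm\alpha)^2$. Uniformly random tight frames attain it when $p+\delta<1$ [15]. So the extremality suggested in [12, 13] holds for the condition number.

## 4. Hard Thresholding in Place of the Oracle

**Motivation:** An actual network does not see $y$. When the nonzero entries are bounded away from zero, a threshold can supply it.

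Assume $B/2\le|g_j|\le B$, and let $s\ge2pM$ be an integer. In the architecture of Section 3, replace the gates by hard thresholds. Call the network *support-exact* if, on every signal with $|S|\le s$, each unit with label $j$ passes its input when $j\in S$ and outputs zero otherwise. Define

$$R_{\le s}=\mathbb E\big[\|\hat x-x^*\|_2^2\,\mathbf 1_{|S|\le s}\big]/(pM).$$

**Theorem 4 (Support-exact networks)**

*(a) Let $R$ be the risk of the gated network that has the same weights as a given support-exact network. Then*

$$\big(1-(M/(pq))^Ke^{-pM/3}\big)R\le R_{\le s}\le R .$$

*(b) Suppose $D$ has rank $N$, $p\le\delta/1600$ and $s\nu_2\le\delta/10$. Then (CF), with $Y$ replaced by hard thresholding at $B/4$, is support-exact.*

For example, take a Gaussian dictionary with $\delta\le1/2$ and fixed $K$. Let $s=2pM$ satisfy $s/\log M\to\infty$ and $s\le c\sqrt{N/\log M}$, for a small absolute constant $c$. By Theorem 4 and estimate (6) in Appendix C, with probability tending to 1, hard-thresholded (CF) is optimal among all support-exact networks up to a factor $1+o(1)$.

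## 5. When Untied Weights Win

**Motivation:** The comparisons above fix the depth and let the sparsity grow. When the sparsity is fixed, tying has a large cost. This section uses no oracle. Its lower bound allows arbitrary false negatives and, like [3], forbids false positives.

Let $\mathcal X$ be the set of vectors with at most $s$ nonzero entries, each of magnitude in $[B/2,B]$. A network has *no false positives* if $\operatorname{supp}x^k\subseteq\operatorname{supp}x^*$ for all $k$ and all $x^*\in\mathcal X$. It is *exact* if $x^K=x^*$ for all $x^*\in\mathcal X$.

**Theorem 5 (Separation for exact recovery)** *Fix $s\ge3$ and $\delta\le1/5$. Let $D$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $N\ge3$.*

*(a) With probability tending to 1 as $M\to\infty$, some (LISTA-CP) network with hard thresholding is exact, has no false positives, and has $1+\binom{\lceil4s/\delta\rceil}{s}$ layers.*

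*(b) Almost surely, every exact network without false positives and with tied weights $W_k=\gamma_kW$ has*

$$K\ge2M-7N\ge3M/5 .$$

*This holds for all real $W$, $\gamma_k$ and $\theta_k$, and for soft thresholding, hard thresholding or support selection.*

## Appendix A. Proofs of Theorems 1 and 2

### A.1 A graded space

We use the biased Fourier expansion [16]. Put $\chi_j=(y_j-p)/\sqrt{pq}$ and $\chi_A=\prod_{j\in A}\chi_j$. Every function $f:\{0,1\}^M\to\mathbb R^M$ has an expansion $f=\sum_A\chi_Af_A$, and

$$\|f\|^2:=\mathbb E\|f(y)\|_2^2=\sum_A\|f_A\|_2^2 .$$

The terms with $|A|=k$ form *level* $k$. The matrices $P$, $Q=I-P$ and $Y$ act pointwise as orthogonal projections. Both $P$ and $Q$ preserve levels.

Call $f$ *outer* if each $f_A$ vanishes on $A$, and *inner* if each $f_A$ is supported on $A$. Let $O$ be the orthogonal projection onto outer functions. Then $I-O$ projects onto inner functions.

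For outer $u$, define $(Cu)_j=\chi_ju_j$. The map $C$ is an isometry from outer functions of level $k$ onto inner functions of level $k+1$. So $J=\sqrt p\,I+\sqrt q\,C$ is an isometry on outer functions. The identities $y_j=p+\sqrt{pq}\,\chi_j$ and $y_j\chi_j=\sqrt{q/p}\,y_j$ give

$$Yu=\sqrt p\,Ju,\qquad YCu=\sqrt q\,Ju. \tag{2}$$

Write $\nu=\nu_K$ and $\sigma=\sqrt{\delta(1-\delta)}$. On an inner function, $(I-O)P$ multiplies the coefficient indexed by $A$ by $P_{AA}$. Thus, for inner $w$ and arbitrary $f$, both of degree at most $K$,

$$\begin{aligned}
\|(I-O)(P-\delta I)w\|&\le\nu\|w\|, &\qquad \|Pw\|^2&\le(\delta+\nu)\|w\|^2,\\
\|(I-O)Pf\|^2&\le(\delta+\nu)\|f\|^2, &\qquad \|OPw\|^2&\le(\sigma^2+\nu)\|w\|^2 .
\end{aligned}\tag{3}$$

The third inequality is the adjoint of the second. The fourth follows from $\|OPw\|^2=\sum_A\langle w_A,(P_{AA}-P_{AA}^2)w_A\rangle$.

Set $\kappa=\sqrt{p\delta}$ and $\vartheta=\nu/(\kappa(1-\delta))$. Since $p\le\kappa\le\delta$, we have $\nu/\sigma^2\le\vartheta$. If $\epsilon\le1$, then $\nu\le\kappa$, $\delta+\nu<1$ and $K\vartheta\le\epsilon/2$.

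### A.2 Proof of Theorem 1

Let $r(\lambda)=\prod_{k=1}^K(1-\lambda/\lambda_k)$ and $\mathcal T=YPY$. The error of (CF) is $x^*-\hat x=Qr(\mathcal T)Yg$. Therefore

$$pM\,R=\sum_{i=1}^M\|r(\mathcal T)YQe_i\|^2. \tag{4}$$

**Step 1: a model matrix.** Let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^{K+1}$. Let $G$ be the matrix with columns $\beta\mathbf e_{k-1}+\alpha\mathbf e_k$ for $k=1,\dots,K$, and put $T=GG^T$.

The matrix $G^TG$ is tridiagonal Toeplitz, with diagonal $\alpha^2+\beta^2$ and off-diagonal $\alpha\beta$. Its eigenvalues are $\lambda_1,\dots,\lambda_K$. The kernel of $T$ is spanned by $\big((-\beta/\alpha)^k\big)_{k=0}^K$, and $r(T)$ is the orthogonal projection onto this kernel. Hence

$$\|r(T)\mathbf e_0\|^2=\Big(\sum_{k=0}^K\rho^{-k}\Big)^{-1}.$$

By Cauchy–Binet, $\prod_k\lambda_k=\beta^{2K}\sum_{k=0}^K\rho^k$. Since $q\ge1-\delta$, it follows that

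$$\Big(\prod_k\lambda_k\Big)\|r(T)\mathbf e_0\|\ge(\alpha\beta)^K\ge\big(\kappa(1-\delta)\big)^K. \tag{5}$$

**Step 2: $\mathcal T$ nearly acts as $T$.** Fix $i$, and define

$$u_0=Qe_i,\qquad w_k=Cu_{k-1},\qquad u_k=OPw_k/\sigma,\qquad v_k=Ju_k .$$

Each $u_k$ is outer of level $k$, so the $v_k$ are orthogonal. By (3), for $k\le K$,

$$\|v_k\|=\|u_k\|\le(1+\vartheta)^{k/2}\|u_0\|\le(1+K\vartheta)\|u_0\|\le2\|u_0\|.$$

For $1\le k\le K$, write $Pw_k=\delta w_k+\sigma u_k+\Delta_k$. By (3), $\|\Delta_k\|\le\nu\|w_k\|$. Applying $P$ to this identity gives $\sigma Pu_k=(1-\delta)Pw_k-P\Delta_k$. Now (2) yields

$$\begin{aligned}
YPw_k&=\sqrt\delta\,(\beta v_{k-1}+\alpha v_k)+Y\Delta_k,\\
YPu_k&=\sqrt{1-\delta}\,(\beta v_{k-1}+\alpha v_k)+Y\big((1-\delta)I-P\big)\Delta_k/\sigma .
\end{aligned}$$

We also have $Pu_0=0$ and $\mathcal Tv_k=\sqrt p\,YPu_k+\sqrt q\,YPw_{k+1}$. Define the linear map $V$ by $V\mathbf e_k=v_k$. For $0\le k\le K-1$ we obtain

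$$\mathcal TV\mathbf e_k=VT\mathbf e_k+\xi_k,\qquad \|\xi_k\|\le\frac{4\nu\|u_0\|}{\sqrt{1-\delta}} .$$

Here we used $\sqrt p/\sigma\le1/\sqrt{1-\delta}$.

Let $\mathcal G_k$ be the space of functions $Ju$ with $u$ outer of degree at most $k$. Then $\xi_k\in\mathcal G_k$ and $\mathcal T\mathcal G_k\subseteq\mathcal G_{k+1}$.

**Step 3: the size of one factor.** Take $v=Ju\in\mathcal G_{K-1}$ and $w=Cu$. By (2),

$$(\mathcal T-\beta^2)v=\sqrt p\,Y(I-O)Pu+\sqrt p\,YOPu+\sqrt q\,Y(I-O)(P-\delta I)w+\sqrt q\,YOPw .$$

By (2) and (3), its norm is at most

$$\big(2\sqrt{p(\delta+\nu)}+p+\nu\big)\|v\|\le5\kappa\|v\| .$$

Also $|\lambda_l-\beta^2|\le\alpha^2+2\alpha\beta\le3\kappa$. So $\lambda_l-\mathcal T$ has norm at most $8\kappa$ on $\mathcal G_{K-1}$.

On $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{K-1})$, the map $T-\beta^2$ has norm at most $\alpha^2+2\alpha\beta$. Thus $\lambda_l-T$ has norm at most $8\kappa$ there too.

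**Step 4: telescoping.** Replace the $K$ factors one at a time. Steps 2 and 3 give

$$\Big\|\prod_l(\lambda_l-\mathcal T)v_0-V\prod_l(\lambda_l-T)\mathbf e_0\Big\|\le K(8\kappa)^{K-1}\sqrt K\,\frac{4\nu\|u_0\|}{\sqrt{1-\delta}} .$$

Divide by $\prod_l\lambda_l$, and use (5) and $K^{3/2}\le2^K$. This shows

$$\|r(\mathcal T)v_0-Vr(T)\mathbf e_0\|\le\tfrac\epsilon2\,\|u_0\|\,\|r(T)\mathbf e_0\| .$$

Since $\|V\|\le(1+\epsilon/2)\|u_0\|$, we get $\|r(\mathcal T)v_0\|\le(1+\epsilon)\|u_0\|\,\|r(T)\mathbf e_0\|$.

Finally, $YQe_i=\sqrt p\,v_0$ and $\sum_i\|Qe_i\|_2^2=M(1-\delta)$. Substituting into (4) proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $z=Z(y)^Te_i$, and write $z=\sum_{k=0}^Kz_k$ by levels. The function $z-e_i$ takes values in the row space of $D$. Hence $Qz_0=Qe_i$, and $Pz_k=z_k$ for $k\ge1$.

Write $z_0=a_0$ and $z_k=a_k+Cc_{k-1}$, where $a_k$ and $c_k$ are outer of level $k$. Put $c_K=0$. By (3),

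$$\|c_{k-1}\|^2=\|(I-O)Pz_k\|^2\le\delta_+\big(\|a_k\|^2+\|c_{k-1}\|^2\big).$$

Therefore $\sqrt{q/p}\,\|c_{k-1}\|\le\rho_+^{-1/2}\|a_k\|$.

By (2), $\|Yz\|^2=p\sum_{k=0}^Kt_k^2$, where $t_k=\|a_k+\sqrt{q/p}\,c_k\|$. The triangle inequality gives

$$\|a_k\|\le t_k+\rho_+^{-1/2}\|a_{k+1}\|\quad(k<K),\qquad \|a_K\|=t_K .$$

Iterating and applying Cauchy–Schwarz,

$$\|Qe_i\|_2^2\le\|a_0\|^2\le\Big(\sum_k\rho_+^{-k/2}t_k\Big)^2\le\Big(\sum_k\rho_+^{-k}\Big)\frac{\|Yz\|^2}{p}.$$

Summing over $i$ and using (1) proves the first claim.

For the second claim, $\rho_+/\rho\ge1-\nu/\sigma^2\ge1-\vartheta$, and $(1-\vartheta)^K\ge1-\epsilon$. ∎

## Appendix B. Proof of Theorem 3

We evaluate the network's polynomial at gate values outside $\{0,1\}$. These values keep the mean $p$, but they describe a support too large to be decoded.

Define $t\in(\delta,1)$ by

$$\frac t{1-t}=\Big(1+\frac1K\Big)\frac\delta{1-\delta}.$$

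Let $y'_1,\dots,y'_M$ be independent. Each equals $1$ with probability $t$, and $(p-t)/(1-t)$ otherwise. Then

$$\mathbb Ey'_j=p,\qquad \operatorname{Var}y'_j=\frac{tq^2}{1-t}=\tau\,pq,\qquad \tau:=\frac{1+1/K}{\rho}>1 .$$

Let $f=\sum_Af_A\chi_A$ be a multilinear polynomial of degree at most $K$. The $\chi_A$ remain orthogonal under the law of $y'$, so

$$\mathbb E\|f(y')\|_2^2=\sum_A\tau^{|A|}\|f_A\|_2^2\le\tau^K\,\mathbb E\|f(y)\|_2^2 .$$

Apply this to column $Z_j$ of $Z$, with its $j$th variable set to 1. By (1), $\sum_j\mathbb E[\|Z_j(y)\|_2^2\mid y_j=1]=MR$. With $S'=\{j:y'_j=1\}$, we get

$$\mathbb E\sum_{j\in S'}\|Z_j(y')\|_2^2\le t\,\tau^KMR .$$

For every real argument $y'$, the matrix $Z(y')=I-L(y')D$ fixes each vector of $\ker D$. The vectors of $\ker D$ supported on $S'$ form a subspace of dimension at least $|S'|-N$. Consequently

$$\sum_{j\in S'}\|Z_j(y')\|_2^2\ge|S'|-N .$$

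Taking expectations gives $R\ge(1-\delta/t)\tau^{-K}$. Finally, $1-\delta/t=(1-\delta)/(K+1)$ and $\tau^{-K}\ge\rho^K/e$. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 1.** The row space of $D$ is uniformly distributed. For a fixed unit vector $v$ and $0<t\le1$, [17] gives

$$\Pr\big(\,|\|Pv\|_2^2-\delta|>t\delta\,\big)\le2e^{-cNt^2}.$$

Take a $1/4$-net, of size at most $9^K$, on the unit sphere of each $K$-dimensional coordinate subspace. Since $N>pM\gg\log M$, a union bound shows that, with probability tending to 1,

$$\nu_K\le C\delta\sqrt{K\log M/N}. \tag{6}$$

Hence $\epsilon=O\big(\sqrt{\log M/(pM)}\big)\to0$, and Theorems 1 and 2 apply. ∎

**Corollary 2.** Put $m=\lceil1/p\rceil$, and color the columns independently and uniformly with $m$ colors. Each color class can be enlarged to a Bernoulli($p$) set. So, for large $M$, there is a coloring in which every class has squared operator norm at most $u$. It follows that $\|D\|^2\le mu$.

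Let $\zeta=(\sqrt{u/\ell}-1)/(\sqrt{u/\ell}+1)$. The rescaled Chebyshev polynomial $r$ of degree $K$ has real roots, satisfies $r(0)=1$, and obeys $|r|\le2\zeta^K$ on $[\ell,u]$.

Consider the gated tied network with $W=D$ whose step sizes are the reciprocals of these roots. Its error matrix on $S$ is $r(D_S^TD_S)$. For fixed $K$, the polynomial $r$ is bounded on $[0,mu]$. So the risk is at most $4\zeta^{2K}+o(1)$.

Theorem 3 gives $4\zeta^{2K}\ge(1-\delta)\rho^K/(e(K+1))$ for every $K$. Letting $K\to\infty$ gives $\zeta\ge\sqrt\rho$, which is the claim. ∎

## Appendix D. Proof of Theorem 4

**(a)** The two networks agree when $|S|\le s$, which gives the upper bound.

For the lower bound, note that $\chi_j^2\le1/(pq)$. For a polynomial $f$ of degree at most $K$ in $M-1$ variables, Cauchy–Schwarz gives

$$\|f(y)\|_2^2\le\|f\|^2\sum_{|A|\le K}\chi_A(y)^2\le\big(M/(pq)\big)^K\|f\|^2 .$$

Apply this to $Z_j$ with $y_j=1$, and sum over $j$:

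$$\mathbb E\big[\|ZY\|_F^2\,\mathbf 1_{|S|>s}\big]\le\big(M/(pq)\big)^K\,pMR\,\Pr\big(\operatorname{Bin}(M-1,p)\ge s\big).$$

Since $s\ge2pM$, the Chernoff bound shows that the last probability is at most $e^{-pM/3}$.

**(b)** We have $|\lambda_k-\delta|\le p\delta+3\sqrt{p\delta}\le\delta/10$. Every entry of $P-\delta I$ has magnitude at most $\nu_2$.

Suppose $d=x^*-x^{k-1}$ is supported on $S$ and $\|d\|_\infty\le B$. This holds for $k=1$. The input to threshold $k$ differs from $x^*$ by $-(I-P/\lambda_k)d$, and

$$\|(I-P/\lambda_k)d\|_\infty\le\big(|1-\delta/\lambda_k|+s\nu_2/\lambda_k\big)B\le\tfrac29B<B/4 .$$

The threshold therefore keeps exactly $S$, and the induction continues. ∎

## Appendix E. Proof of Theorem 5

**(a)** Split $[M]$ into $\lceil4s/\delta\rceil$ nearly equal groups. For large $M$, each union $U$ of $s$ groups has at most $N/2$ elements. Let $W_U^T$ equal the pseudoinverse of $D_U$ on the rows in $U$, and zero on the other rows.

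There are boundedly many sets $U$. By the standard Gaussian singular value and concentration bounds, with probability tending to 1,

$$\max_{i,j}|(D^TD-I)_{ij}|=o(1),\qquad \max_U\|W_U^TD\|=O(1).$$

Use $W_1=D$, followed by one layer with weights $W_U$ for each $U$. Set every threshold to $B/4$.

The first layer selects the correct support and leaves an error of norm $o(B)$, uniformly on $\mathcal X$. Each later layer multiplies the error, measured before thresholding, by $O(1)$. The number of layers is bounded, so every layer selects the correct support.

Some $U$ contains $\operatorname{supp}x^*$. At that layer the error $d$ satisfies $W_U^TDd=d$. The error becomes zero and stays zero.

**(b)** Almost surely the entries of $D$ are algebraically independent over $\mathbb Q$. In particular, every $N$ columns are linearly independent. Let $A=W^TD$, and let $\mathbb F\subset\mathbb C$ be the algebraic closure of $\mathbb Q(\gamma_1,\dots,\gamma_K)$. Its transcendence degree is at most $K$.

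**Step 1: cycle products of length at most 3 lie in $\mathbb F$.** Fix a support $S$ with $1\le|S|\le3$. The network is piecewise affine, with finitely many polyhedral pieces. So its activation pattern is constant on some open set of signals in $\mathcal X$ with support $S$.

There are no false positives. On that open set, the Jacobians $J_k=\partial x_S^k/\partial x_S^*$ therefore satisfy

$$J_k=\Pi_k\big(J_{k-1}+\gamma_kA_{SS}(I-J_{k-1})\big),\qquad J_0=0,$$

where each $\Pi_k$ is a diagonal $0/1$ matrix. Thus $J_k=H_kA_{SS}$, where $H_0=0$ and

$$H_k=\Pi_k\big(H_{k-1}+\gamma_k(I-A_{SS}H_{k-1})\big).$$

Exactness gives $J_K=I$. Writing $h=\det H_K$, we conclude that

$$h\cdot\det A_{SS}=1. \tag{7}$$

As a polynomial in the entries of $A_{SS}$, $h$ has coefficients in $\mathbb F$ and is invariant under diagonal conjugation. Each of its monomials therefore factors into cycle products. We treat the three sizes of $S$ in turn.

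- If $S=\{i\}$, then (7) is a nontrivial polynomial equation for $A_{ii}$. So $A_{ii}\in\mathbb F$.
- If $S=\{i,j\}$, put $\pi=A_{ij}A_{ji}$. Then (7) reads $h(\pi)(A_{ii}A_{jj}-\pi)=1$. It is nontrivial, because the left side vanishes at $\pi=A_{ii}A_{jj}$. So $\pi\in\mathbb F$.
- If $|S|=3$, let $c_+$ and $c_-$ be the two 3-cycle products. By the previous cases, $\det A_{SS}=f+c_++c_-$ and $c_+c_-=\omega$, with $f,\omega\in\mathbb F$.
  - If $\omega\ne0$, substitute $c_-=\omega/c_+$. The resulting equation is nontrivial, because $f+c+\omega/c$ has a nonzero complex root.
  - If $\omega=0$, one of the two products is zero, and (7) is a nontrivial polynomial equation for the other.

  In both cases $c_+,c_-\in\mathbb F$.

Equation (7) also shows that every principal minor of $A$ of order at most 3 is nonzero.

**Step 2: a large submatrix has few free parameters.** This step adapts the idea that cycle products determine a matrix up to diagonal similarity [18].

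Each row of $A$ is a nonzero vector in the row space of $D$, so it has at most $N-1$ zeros. By averaging, there is an index $o$ for which

$$\Omega=\{j:A_{oj}A_{jo}\ne0\}$$

has at least $M-2N$ elements. Note that $o\in\Omega$. For $j,l\in\Omega$,

$$A_{jl}=\frac{A_{ol}}{A_{oj}}\cdot\frac{A_{oj}A_{jl}A_{lo}}{A_{ol}A_{lo}},$$

and the second factor lies in $\mathbb F$ by Step 1. So all entries of $A_{\Omega\Omega}$ lie in the field $\mathbb F(A_{oj}:j\in\Omega)$. This field has transcendence degree at most $K+|\Omega|$.

**Step 3: counting.** Choose three indices in $\Omega$, and let $W_0\in\mathbb R^{N\times3}$ consist of the corresponding columns of $W$. The associated principal minor of $A$ is nonzero, so $W_0$ has rank 3.

Choose three rows on which $W_0$ is invertible. The same three rows of $D_\Omega$ are rational functions of:

- the $3N$ entries of $W_0$;
- the entries of $W_0^TD_\Omega$, which are entries of $A_{\Omega\Omega}$;
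- the other $N-3$ rows of $D_\Omega$.

The $N|\Omega|$ entries of $D_\Omega$ are algebraically independent. Therefore

$$N|\Omega|\le3N+(K+|\Omega|)+(N-3)|\Omega| .$$

This gives $K\ge2|\Omega|-3N\ge2M-7N$. ∎
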